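# Factorization of mixed Markov models with nil-free and nested pointers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed Markov models are graphical models in which some variables are pointers to other nodes. Fridman proved that a positive distribution factorizes in this sense exactly when it has a local Markov property, provided that every pointer can take the value nil and no pointer points to a pointer. We determine how far these restrictions can be lifted for positive distributions of finitely many finite, nonconstant variables. Pointers may lack the nil value, and they may be nested to any depth, provided that the nesting is acyclic and chains of pointers are followed to their ends. We give a necessary and sufficient condition on the ranges for the equivalence to hold on every graph. Without nesting, the condition is that any $k\ge1$ nil-free pointers have at least $k+3$ possible targets among them. On a given graph, we bound the number of parameters that factorization misses by the homology of clique complexes. When there is no nesting, there are at least three regular nodes, and each nil-free pointer ranges over all of them, the bound is exact. The missing factors are then expressed by topological degrees.

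---

The Hammersley–Clifford theorem identifies the positive Markov fields on a graph with the products of functions on its cliques (1). Mumford (2) introduced models in which some variables are pointers, so that the neighbors of a node depend on the configuration. Fridman (3) extended the theorem to these *mixed Markov models*. His proof expands the distribution around a configuration in which every pointer is nil, and it uses the assumption that pointers never point to pointers.

Both assumptions exclude natural models. The pointers in the gene network and the template processes of ref. 3 always point somewhere. Templates of templates, proposed in the same article, suggest pointers to pointers.

The gene network shows that the nil value is more than a convenience. It has three binary genes $g,i,j$, a pointer $a$ with range $\{i,j\}$, and the two edges $ga$ and $ij$. Consider

$$P(x)\propto\exp\big(\mathbf 1[x_a=i]\,x_ix_j\big).$$

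The odds of the two values of $X_a$ depend only on its two targets. The conditional law of $X_i$ depends only on its neighbor $X_j$ and on whether $a$ points to $i$, and likewise for $X_j$. So $P$ is locally Markov. However, the factor on $ga$ sees only one of $x_i,x_j$ at a time, and the factor on $ij$ does not see $x_a$. No product of such factors lets the interaction of $i$ and $j$ vary with $x_a$.

This article finds exactly which ranges permit such failures (*Theorem 1*). It then bounds the failure on a given graph (*Theorem 2*) and describes it completely for pointers of template type (*Theorem 3*).

The closest earlier result that we know is Fridman's, which *Theorem 1* contains. Baddeley and Møller (4) proved a factorization theorem for point processes with configuration-dependent neighbors, where the empty configuration serves as a reference. Edera *et al.* (5) apply the classical theorem within each context of a context-specific model. Refs. 6–8 relax positivity for fixed neighborhoods, whereas our obstructions occur for positive distributions. They resemble the height-function cocycles of Chandgotia and Meyerovitch (9). Čech methods were applied to interaction decompositions in ref. 10, and our use of induced subcomplexes is modeled on Hochster's formula (11).

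## Definition

Let $G$ be a graph on a finite set $V=I\cup A$ of *regular nodes* and *pointers*. Each node $v$ has a finite range $R_v$ with at least two values. The values of a regular node are not nodes. A pointer $a$ has $R_a\subset V\cup\{\mathrm{nil}\}$, and it is *nil-free* if $\mathrm{nil}\notin R_a$. A distribution is *positive* if it charges every configuration in $\prod_vR_v$.

We assume that the ranges are *acyclic*: the nodes are ordered so that each pointer can point only to earlier nodes. The ranges are *flat* if $R_a\subset I\cup\{\mathrm{nil}\}$ for all $a\in A$.

The *scope* $C^x$ of a set $C\subset V$ in a configuration $x$ consists of $C$ and all nodes reached from $C$ by following chains of pointers. A function $f$ is *$C$-local* if $f(x)=f(y)$ whenever $y$ agrees with $x$ on $C^x$. In that case $C^y=C^x$ as well. Let $M(C)$ be the space of real $C$-local functions. Cliques include singletons and the empty set.

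**Definition 1.** A distribution is a *mixed Markov model* on $G$ if it is a product, over the cliques $C$, of nonnegative $C$-local functions.

The *blanket* $B_v(x)$ is the union of those scopes $C^x$ of cliques that contain $v$. When $v$ is understood, $x^s$ denotes $x$ with $x_v$ replaced by $s$.

**Definition 2.** A positive $P$ is *locally Markov* if, for each $v$ and $s,s'\in R_v$, the odds $P(x^s)/P(x^{s'})$ are determined by the set $B=B_v(x^s)\cup B_v(x^{s'})$ and the values of $x$ on $B\setminus\{v\}$.

Suppose that the ranges are flat and every pointer can be nil. Then *Definition 1* is the one in ref. 3, and *Definition 2* is equivalent to conditions (*i*) and (*ii*) of its Theorem 1. We will also use a weaker property.

**Definition 3.** A positive $P$ is *pairwise Markov* if, for nonadjacent $u,v$, values $s,s'\in R_u$ and $w,w'\in R_v$, and values $y$ of the other nodes,

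$$P(s,w,y)\,P(s',w',y)=P(s,w',y)\,P(s',w,y)$$

whenever no pointer points to $u$ or $v$ in any of these four configurations.

Let $\mathcal F$, $\mathcal L$ and $\mathcal P$ be the vector spaces of functions $H$ for which $P\propto e^H$ satisfies *Definitions 1*, *2* and *3*, respectively. Thus $\mathcal F=\sum_CM(C)$, summed over cliques. *Lemma 1* in the Appendix shows that

$$\mathcal F\subset\mathcal L\subset\mathcal P .$$

## Markov Property

A set $T\subset V$ *traps* a pointer $a\notin T$ if the chain from $a$ meets $T$ in every configuration. Let $\overline T$ consist of $T$ and the pointers it traps. By acyclicity, a node $v\notin T$ lies in $\overline T$ exactly when $R_v\subset\overline T$. In particular, trapped pointers are nil-free, and the earliest one has its range inside $T$.

Call $T$ *free* if each of its nodes has at least two values outside $\overline T$. Every set of regular nodes is free.

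**Theorem 1.** *For acyclic ranges, the following are equivalent.*

(a) *Every free set that traps $k\ge1$ pointers has at least $k+3$ nodes.*

(b) *On every graph on $V$, every positive pairwise Markov distribution is a mixed Markov model.*

(c) *On every graph on $V$, every positive locally Markov distribution is a mixed Markov model.*

*For flat ranges,* (a) *is equivalent to*

$$\Big|\bigcup_{a\in S}R_a\Big|\ge|S|+3\quad\text{for every nonempty set $S$ of nil-free pointers.}\qquad\mathbf{[1]}$$

If every pointer can be nil, nothing is trapped and (a) holds. This gives Fridman's theorem from the weaker pairwise hypothesis, and extends it to acyclic nesting of any depth.

When (a) fails, the equivalence may still hold on a particular graph. By the homology of a graph we mean the reduced real homology of its clique complex, whose simplices are the cliques. Write $\beta_d(W)$ for the $d$th Betti number of the induced subgraph $G[W]$. For a free set $T$, put

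$$m(T)=\prod_{v\in T}\big(|R_v\setminus\overline T|-1\big)\prod_{v\notin\overline T}|R_v\setminus\overline T|.$$

**Theorem 2.** *For acyclic ranges and any graph $G$,*

$$\dim\mathcal P/\mathcal F\ \le\sum_{T\text{ free},\ |\overline T|\ge3}m(T)\,\beta_{|T|-2}(\overline T).\qquad\mathbf{[2]}$$

**Corollary.** *Let the ranges be acyclic, let $r\ge3$, and suppose that every nil-free pointer has at least $r$ values. Then $\mathcal F=\mathcal L=\mathcal P$ if no induced subgraph of $G$ has homology in dimension $r-2$ or higher. This is so if every clique has at most $r-2$ nodes, or if every nonempty induced subgraph has a node of degree at most $2r-5$. Neither numerical bound can be increased, for any $r$.*

Thus, however many pointers there are, three values per nil-free pointer suffice on forests, four on triangle-free graphs, and five on planar graphs.

We now describe the distributions that homology produces. Write oriented simplices as exterior products of nodes, so that the boundary $\partial$ is the antiderivation taking each node to the scalar $1$. Let $T=\{i_1,\dots,i_t\}$ with $t\ge3$, and let $S$ be a set of pointers outside $T$ whose ranges lie in $T\cup S$. A configuration $x$ defines a map $\pi_x:T\cup S\to T$ that fixes $T$ and sends each pointer of $S$ to the first node of $T$ on its chain.

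If $z$ is a $(t-2)$-cycle of the clique complex of $G[T\cup S]$, then $\pi_xz$ is a $(t-2)$-cycle on only $t$ nodes. Hence

$$\pi_xz=\deg_z(x)\,\partial(i_1\wedge\dots\wedge i_t)\qquad\mathbf{[3]}$$

for a number $\deg_z(x)$ that depends only on $x_S$. It is the degree with which the pointers wrap $z$ around the boundary of the simplex $T$.

**Theorem 3.** *Let the ranges be flat, let $n=|I|\ge3$, and suppose that every nil-free pointer has range $I$. Let $S$ be the set of nil-free pointers, and let the cycles $z_1,\dots,z_\beta$ represent a basis of the homology of $G[I\cup S]$ in dimension $n-2$. Fix $o_i\in R_i$ for each $i\in I$. For a positive $P$, the pairwise and local Markov properties are each equivalent to a representation*

$$P(x)=Q(x)\exp\Big(\sum_{l=1}^{\beta}\deg_{z_l}(x)\,\varphi_l(x_I)\Big),\qquad\mathbf{[4]}$$

*where $\log Q\in\mathcal F$ and each $\varphi_l$ vanishes whenever some $x_i=o_i$. The $\varphi_l$ are unique. Consequently*

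$$\dim\mathcal L/\mathcal F=\beta\prod_{i\in I}(|R_i|-1),$$

*and all positive locally Markov distributions on $G$ are mixed Markov models if and only if $\beta=0$.*

## Probabilistic Inference

A Gibbs sampler can update a variable from its odds against any one fixed value, so it has no need of a nil state. By *Definition 2*, these odds are local for every distribution in Eq. **4**. Fitting clique factors, on the other hand, reaches only those with all $\varphi_l=0$.

For flat ranges, one can test in polynomial time whether clique factors are adequate on all graphs. By Hall's theorem (12), Eq. **1** holds exactly when, for each nil-free $a$, the ranges of the nil-free pointers have distinct representatives after $R_a$ is listed four times.

## Examples

Suppose that the pointers are $k\ge1$ templates, each ranging over all $n$ pixels and never nil. The Markov property is equivalent to factorization on every graph precisely when $n\ge k+3$. In particular, this holds for the two-template process of ref. 3 as soon as there are five pixels.

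For a small failure, take binary pixels $1,2,3$, one template $a$, and the four-cycle through $1,3,2,a$. One of its two orientations has degree $\mathbf 1[x_a\ne3]$. Hence

$$P(x)\propto\exp\big(\mathbf 1[x_a\neq3]\,x_1x_2x_3\big)$$

is locally Markov and does not factorize. For a longer cycle of templates over three pixels, the degree is the winding number of their locations.

Next, consider an acyclic hierarchy of nil-free templates whose ranges are pairwise disjoint and have at least four nodes each. If $T$ traps one pointer, then $|T|\ge4$. If it traps $k\ge2$, then $|T|+k\ge4k$. So condition (a) holds at any depth.

Finally, our two conventions on nesting cannot simply be dropped, even when nil is available. Let $i,j$ be binary nodes and let $R_a=\{b,\mathrm{nil}\}$.

1. If cyclic ranges are allowed, take $R_b=\{a,\mathrm{nil}\}$, the path $a,i,j,b$, and $H=\mathbf 1[x_a=b,\,x_b=a]\,x_ix_j$.
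2. If scopes follow pointers for only one step, take $R_b=\{i,\mathrm{nil}\}$, the path $b,a,j,i$, and $H=\mathbf 1[x_a=b,\,x_b=i]\,x_ix_j$.

In both cases the set $B$ of *Definition 2* is all of $V$ whenever the odds differ from 1, so $H\in\mathcal L$. Each clique has a node that its scope never contains, so the fourfold mixed difference annihilates $\mathcal F$. It does not annihilate $H$.

## Conclusion

For positive distributions with acyclic ranges, a counting condition decides whether the Markov property implies factorization on all graphs (*Theorem 1*). On a given graph, any failure requires homology in a prescribed dimension (*Theorem 2*). For flat ranges on at least three regular nodes, with nil-free pointers ranging over all of them, degrees account for every failure (*Theorem 3*). For other ranges on a given graph, we have proved only the upper bound in Eq. **2**.

## Appendix: Proofs of Theorems

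We start with three lemmas. Given $v,s,s'$, write $x\equiv y$ if $x$ and $y$ have the same set $B$ in *Definition 2* and agree on $B\setminus\{v\}$. Note that whether $v\in C^x$ does not depend on $x_v$.

**Lemma 1.** *Let $C$ be a clique, $f\in M(C)$, and $x\equiv y$. Then $v\in C^x$ if and only if $v\in C^y$, and in that case $f(x^s)=f(y^s)$ and $f(x^{s'})=f(y^{s'})$. Moreover, $\mathcal F\subset\mathcal L\subset\mathcal P$.*

*Proof.* If $v\in C^x$, then $C^{x^s}\subset B$, so $y^s$ agrees with $x^s$ on this scope. Hence $v\in C^y$ and $f(x^s)=f(y^s)$. The same argument applies to $s'$, and with $x$ and $y$ exchanged. If $v$ is in neither scope, then $f(x^s)-f(x^{s'})=0=f(y^s)-f(y^{s'})$. Thus $\mathcal F\subset\mathcal L$.

Now take four configurations as in *Definition 3*. In each, a scope $C^x$ contains $u$ or $v$ only if $C$ does. So the blanket of $u$ is the union of the scopes of the cliques through $u$. It omits $v$ and is unchanged when $x_v$ changes from $w$ to $w'$. The local property at $u$ gives the required identity. □

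The next lemma is due to Kahle (13); we include the short argument.

**Lemma 2.** *A graph with homology in dimension $d\ge0$ has an induced subgraph with at least $2d+2$ nodes and minimum degree at least $2d$.*

*Proof.* The case $d=0$ is clear. For $d\ge1$, take a minimal induced subgraph with homology in dimension $d$. By minimality and the Mayer–Vietoris sequence, the neighborhood of each of its nodes has homology in dimension $d-1$. By induction, each neighborhood has at least $2d$ nodes. The subgraph is not complete, so it has at least $2d+2$ nodes. □

**Lemma 3.** *In the setting of Eq.* **3**, *$\deg_z(x)\,\varphi(x_T)\in\mathcal L$ for every function $\varphi$.*

*Proof.* For $j\in T$, compare the coefficients of the face $T\setminus\{j\}$ in Eq. **3**. This gives $\deg_z=\sum_Cd_{C,j}$, where $d_{C,j}(x)$ is plus or minus the coefficient of the clique $C$ in $z$ if $\pi_x(C)=T\setminus\{j\}$, and is zero otherwise. The function $d_{C,j}$ is $C$-local and vanishes unless $C^x\supset T\setminus\{j\}$.

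Fix $v,s,s'$ and $x\equiv y$. We must show that the change from $s'$ to $s$ has the same effect at $x$ as at $y$.

If $v\in T$, then $\deg_z$ does not depend on $x_v$. For $j\ne v$, the term $d_{C,j}(x)$ vanishes unless $v\in C^x$, so *Lemma 1* gives $\deg_z(x)=\deg_z(y)$. If this number is zero, we are done. Otherwise $B\supset T\setminus\{j\}$ for every $j\ne v$. Since $t\ge3$, we get $B\supset T$, and $\varphi$ changes equally at $x$ and $y$.

If $v\notin T$, then $\varphi$ does not depend on $x_v$. The difference $\deg_z(x^s)-\deg_z(x^{s'})$ is the same at $y$, because $\deg_z\in\mathcal F$. If it is nonzero, then for each $j$ some $d_{C,j}$ differs at $x^s$ and $x^{s'}$. This forces $v\in C^x$ and $T\setminus\{j\}\subset B$. Again $B\supset T$, so $\varphi(x_T)=\varphi(y_T)$. □

***Proof of Theorem 1.*** We use *Theorem 2*, whose proof below is independent.

Assume (a), and consider a term of Eq. **2** in which $T$ has $t$ nodes and traps $k$ pointers. If $k=0$, then $t\ge3$. If $k\ge1$, then $k\le t-3$. In both cases $|\overline T|=t+k<2(t-2)+2$, and the term vanishes by *Lemma 2*. This proves (b), and (b) implies (c) by *Lemma 1*.

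Suppose that (a) fails, so that some free $T$ with $t$ nodes traps at least $\max(1,t-2)$ pointers. The earliest has its range in $T$, so $t\ge2$. For each $v\in T$, choose distinct values $s_v,o_v\notin\overline T$, and put $\varphi=\prod_{v\in T}\mathbf 1[x_v=s_v]$.

Fix a value outside $\overline T$ for each node outside $\overline T$, and fix any values for the trapped pointers. Letting $x_v$ range over $\{s_v,o_v\}$ for $v\in T$ gives a cube of configurations. On this cube, a chain that reaches $T$ then leaves $\overline T$ permanently. So each chain meets $T$ at most once, at a node that does not vary over the cube. If $|C|<t$, some node of $T$ therefore stays outside the scope of $C$, and the alternating sum over the cube annihilates $M(C)$.

*Case $t\ge3$.* Let $S=\{a_1,\dots,a_{t-2}\}$ consist of the earliest trapped pointers. Their ranges lie in $T\cup S$, and $\pi=\pi_x$ is the same throughout the cube. Number $T$ so that $\pi(a_l)\in\{i_1,\dots,i_l\}$ for every $l$.

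Join all pairs of nodes in $T\cup S$ except $\{i_1,i_2\}$ and the pairs $\{a_l,i_{l+2}\}$. Leave all other nodes isolated. Every clique has fewer than $t$ nodes, so the alternating sum annihilates $\mathcal F$. The chain

$$z=(i_2-i_1)\wedge(i_3-a_1)\wedge\dots\wedge(i_t-a_{t-2})$$

is a cycle of the clique complex. The coefficient of $i_2\wedge\dots\wedge i_t$ in $\pi z$ is a unitriangular determinant, so $\deg_z=1$ on the cube. Thus $H=\deg_z\cdot\varphi$ has alternating sum $\pm1$ and is not in $\mathcal F$. It is in $\mathcal L$ by *Lemma 3*.

*Case $t=2$.* The earliest trapped pointer $a$ has range $T=\{i,j\}$. Let $ij$ be the only edge, and put $H=\mathbf 1[x_a=i]\,\varphi$. The odds at $a$ are local because $B\supset\{i,j\}$. At $i$, the set $B$ contains $j$, and either it contains $a$ or $x_a=j$. So the odds at $i$ are local, and similarly at $j$. Hence $H\in\mathcal L$.

Enlarge the cube by letting $x_a$ vary too. The alternating sum still annihilates $M(C)$ for $|C|\le1$. It annihilates $M(\{i,j\})$ because that scope never contains $a$ on the cube. It does not annihilate $H$. So (c) fails in both cases.

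Finally, let the ranges be flat. For a nonempty set $S$ of nil-free pointers, $\bigcup_{a\in S}R_a$ is free and traps all of $S$. Thus (a) implies Eq. **1**. Conversely, every pointer trapped by a set $T$ is nil-free and has its range in $T$. Thus Eq. **1** implies (a). □

***Proof of Theorem 2.*** If $G$ is complete, $\mathcal F$ contains all functions. Assume that it is not.

*Step 1: the pairwise property.* We show that, for each nonadjacent pair $u,v$,

$$\mathcal P\subset M(V\setminus\{u\})+M(V\setminus\{v\}).\qquad\mathbf{[5]}$$

A function belongs to $M(V\setminus\{u\})$ exactly when it does not depend on $x_u$ in configurations where no pointer points to $u$. We may assume that $v$ is earlier than $u$, so that $v$ cannot point to $u$.

Let $H\in\mathcal P$, and let $\mathbf 1_y$ be the indicator that the nodes other than $u,v$ take the values $y$. If a pointer in $y$ points to $u$ or $v$, then $H\mathbf 1_y$ lies in the corresponding summand. Otherwise choose $o\in R_u\setminus\{v\}$ and set $g(x_v)=H(o,x_v,y)$. Then $g\mathbf 1_y\in M(V\setminus\{u\})$. By *Definition 3*, $(H-g)\mathbf 1_y$ does not depend on $x_v$ when $x_u\ne v$, so it lies in $M(V\setminus\{v\})$. Summing over $y$ proves Eq. **5**.

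*Step 2: a complex that measures the gap.* A *system* $F$ assigns a finite-dimensional vector space $F(C)$ to each $C\subset V$, with linear maps $F(C)\to F(C')$ for $C\subset C'$ that respect composition. The spaces $M(C)$, with their inclusions, form a system $M$. For a simplicial complex $K$ on $V$, regarded as a family of sets, define the augmented Čech complex

$$\check C_p(K,F)=\bigoplus_{J\subset K,\ |J|=p}F\Big(\bigcap_{C\in J}C\Big),\qquad p\ge0 .$$

The empty intersection is $V$. The differential is the alternating sum of the maps obtained by deleting one member of $J$, with respect to a fixed order on the subsets of $V$.

Let $K$ now be the clique complex of $G$. For each nonadjacent pair $e$, let $K_e\supset K$ consist of all subsets of $V$ that do not contain $e$. Define $D(F)$ by the exact sequence of complexes

$$0\to\check C(K,F)\to\bigoplus_e\check C(K_e,F)\to D(F)\to0,\qquad\mathbf{[6]}$$

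where the first map is the diagonal inclusion. Put $h_p(F)=\dim H_{p+1}(D(F))$.

The group $H_0(\check C(K,M))$ is $M(V)/\mathcal F$. For $e=\{u,v\}$, the group $H_0(\check C(K_e,M))$ is the quotient of $M(V)$ by the right side of Eq. **5**. So $\mathcal P/\mathcal F$ lies in the kernel of the map on $H_0$, and the long exact sequence of Eq. **6** gives

$$\dim\mathcal P/\mathcal F\le h_0(M).\qquad\mathbf{[7]}$$

The Čech complexes are exact in $F$, and hence so is $D$, by the nine lemma. An exact sequence of systems $0\to F'\to F\to F''\to0$ therefore gives

$$h_p(F')\le h_p(F)+h_{p+1}(F'').\qquad\mathbf{[8]}$$

*Step 3: elementary systems.* For $W\subset V$, let $U_W(C)=\mathbb R$ if $C\cap W=\emptyset$ and $U_W(C)=0$ otherwise, with identity maps between nonzero spaces. We claim that

$$h_p(U_W)=\begin{cases}\beta_{p-2}(W),&|W|\ge3,\\0,&|W|\le2.\end{cases}\qquad\mathbf{[9]}$$

For $W=\emptyset$, each Čech complex is the augmented chain complex of a simplex and is acyclic.

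For $W\neq\emptyset$, the complex $\check C(K,U_W)$ is the quotient of that acyclic complex by the augmented chain complex of

$$N_W=\{J\subset K:\text{ the members of $J$ share a node of }W\}.$$

Dowker's theorem (14) states that, for a relation between two finite sets, the two complexes of subsets having a common related element have the same homology. Applied to membership between $W$ and $K$, it gives

$$H_p(\check C(K,U_W))\cong\tilde H_{p-2}(N_W)\cong\tilde H_{p-2}(K[W]),$$

where $K[W]$ is the induced subcomplex. The same holds for each $K_e$.

The complex $K_e[W]$ is a cone unless $W=e$. So for $|W|\ge3$ the middle term of Eq. **6** is acyclic, and Eq. **9** follows. If $W$ is a clique, the left and middle terms are both acyclic.

It remains to treat $W=e$, where only the summand $K_e$ contributes to the middle term. For both $K$ and $K_e$, the complex $N_W$ consists of two disjoint simplices, one for each node of $e$. The inclusion induces an isomorphism in homology, so $D(U_W)$ is acyclic. This proves Eq. **9**.

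*Step 4: removing the variables one at a time.* Number the nodes $1,\dots,N$ in the acyclic order. For a configuration $y$ of the nodes greater than $q$, define $C^y$ by following only those pointers; a chain stops on entering $\{1,\dots,q\}$. For $W\subset\{1,\dots,q\}$, let $F_{q,W}(C)$ be the space of functions $f(y)$ such that

1. $f(y)=f(y')$ whenever $y'$ agrees with $y$ on the nodes of $C^y$ greater than $q$, and
2. $f(y)=0$ whenever $C^y$ meets $W$.

For $C\subset C'$, the map is multiplication by $\mathbf 1[(C')^y\cap W=\emptyset]$. These are systems, with $F_{0,\emptyset}=M$ and $F_{N,W}=U_W$.

Let $v=q+1$ and $r=|R_v\setminus W|$. Write a configuration of the nodes greater than $q$ as $(s,y)$, where $s$ is the value of $v$. Then $C^{(s,y)}$ equals $C^y$, with $s$ added if $v\in C^y$ and $s$ is a node.

If $r=0$, then $C^{(s,y)}$ meets $W$ exactly when $C^y$ meets $W\cup\{v\}$. A function in $F_{q,W}(C)$ vanishes if $v\in C^y$, and otherwise it does not depend on $s$. Hence

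$$F_{q,W}\cong F_{q+1,W\cup\{v\}}.\qquad\mathbf{[10]}$$

If $r\ge1$, choose $o\in R_v\setminus W$ and consider

$$0\to F_{q,W}\to(F_{q+1,W})^{r}\to(F_{q+1,W\cup\{v\}})^{r-1}\to0.\qquad\mathbf{[11]}$$

The first map sends $f$ to the functions $f_s=f(s,\cdot)$ for $s\in R_v\setminus W$. At the set $C$, the second sends $(f_s)$ to the functions $(f_s-f_o)\,\mathbf 1[v\notin C^y]$ for $s\ne o$. Both commute with the maps of the systems, because for $s\notin W$ the scope $C^{(s,y)}$ meets $W$ exactly when $C^y$ does.

To check exactness, fix $C$ and group the configurations $y$ by agreement on the nodes of $C^y$ greater than $v$. All three spaces split as direct sums over these classes, and there are three kinds of class.

- If $C^y$ meets $W$, all three summands vanish.
- If $C^y$ misses $W$ and contains $v$, the summands are $\mathbb R^r,\mathbb R^r,0$, and the first map is the identity.
- If $C^y$ misses $W\cup\{v\}$, the summands are $\mathbb R,\mathbb R^r,\mathbb R^{r-1}$, and the maps are the diagonal and the differences from coordinate $o$.

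So Eq. **11** is exact, and Eq. **8** gives

$$h_p(F_{q,W})\le r\,h_p(F_{q+1,W})+(r-1)\,h_{p+1}(F_{q+1,W\cup\{v\}}).\qquad\mathbf{[12]}$$

*Step 5: summation.* Apply Eqs. **10** and **12** for $q=0,\dots,N-1$. For a final set $W\subset V$, put $r_v=|R_v\setminus W|$ and $T=\{v\in W:r_v>0\}$. Since $R_v$ contains only earlier nodes, $r_v$ is the number $r$ used when $v$ was removed. We obtain

$$h_0(M)\le\sum_{W\subset V}\ \prod_{v\in T}(r_v-1)\prod_{v\notin W}r_v\ \cdot h_{|T|}(U_W).$$

Suppose that the coefficient of $W$ is nonzero. Then a node $v\notin T$ lies in $W$ exactly when $R_v\subset W$. This is the recursion that defines $\overline T$, so $W=\overline T$. Also $r_v\ge2$ on $T$, so $T$ is free and the coefficient is $m(T)$. Eqs. **7** and **9** now give Eq. **2**. □

***Proof of the Corollary.*** Terms of Eq. **2** in which $T$ traps nothing vanish by *Lemma 2*. In every other term, $T$ contains the range of a nil-free pointer, so $|T|-2\ge r-2$ and the term vanishes by hypothesis.

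The clique bound leaves no simplices of dimension $r-2$. The degree bound excludes homology in dimension $r-2$ or higher by *Lemma 2*.

For sharpness, take $r$ regular nodes and $r-2$ pointers, each with range $I$. The counterexample constructed for *Theorem 1* has cliques of at most $r-1$ nodes, and all its degrees equal $2r-4$. □

***Proof of Theorem 3.*** A free set $T$ that traps a pointer contains $I$. It contains no pointer, since a pointer has at most one value outside $I$. Thus only $T=I$ can contribute to Eq. **2**, and

$$\dim\mathcal P/\mathcal F\le\beta\prod_i(|R_i|-1).$$

The exponents in Eq. **4** lie in $\mathcal L$ by *Lemma 3*, and the tuples $(\varphi_l)$ form a space of exactly this dimension. It therefore suffices to show that $\sum_l\deg_{z_l}\varphi_l\in\mathcal F$ forces all $\varphi_l=0$.

Suppose that the sum is in $\mathcal F$. Choose values $\xi_i\ne o_i$, set the pointers outside $S$ to nil, and take the alternating sum over $x_i\in\{\xi_i,o_i\}$ for all $i\in I$. Up to sign, the result is $\deg_z$, where $z=\sum_l\varphi_l(\xi)z_l$.

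The same operation turns a $C$-local function into a function of $x_{C\cap S}$ that vanishes unless the scope of $C$ contains $I$. Hence $\deg_z$ is a linear combination of *covering indicators*

$$f=\prod_{a\in C\cap S}\mathbf 1[x_a=c_a],$$

where $C$ is a clique of $G[I\cup S]$ and every node of $I$ either lies in $C$ or is one of the $c_a$.

We will construct a linear map $\Lambda$ from functions of $x_S$ to chains such that

1. $\Lambda(\deg_z)=z$, and
2. for each covering indicator $f$, $\Lambda(f)$ is the boundary of a chain supported on its clique $C$.

Then $z$ is a boundary in the clique complex of $G[I\cup S]$, so all $\varphi_l(\xi)=0$, as required.

Write $I=\{i_1,\dots,i_n\}$ and $y_{a,j}=\mathbf 1[x_a=i_j]$ for $2\le j\le n$. The monomials $\mu=\prod_{a\in E}y_{a,j(a)}$, with $E\subset S$, form a basis of the functions of $x_S$. Given $\mu$, let $n_j$ be the number of $a\in E$ with $j(a)=j$. Let the 0-chain $w_j$ be the average of these pointers if $n_j>0$, and let $w_j=i_j$ if $n_j=0$. Working in the full simplex on $I\cup S$, set

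$$w=w_2\wedge\dots\wedge w_n,\qquad\kappa=\frac{n_2!\cdots n_n!}{|E|!},\qquad\gamma(\mu)=\kappa w .$$

Extend $\gamma$ linearly, and define $\Lambda(f)=\partial\big(i_1\wedge\gamma(f)\big)$.

For claim 1, let $\sigma$ be an oriented simplex with $n-1$ nodes, and let $d_\sigma(x)$ be the coefficient of $i_2\wedge\dots\wedge i_n$ in $\pi_x\sigma$. If $\sigma$ contains $i_1$, both $d_\sigma$ and $i_1\wedge\sigma$ vanish. Otherwise, up to sign, $\sigma=v_2\wedge\dots\wedge v_n$, with each of its regular nodes $i_j$ in position $j$.

If this $\sigma$ has $k$ pointers, then $d_\sigma$ is the determinant of $(y_{v_l,j})$, with $l$ and $j$ running over the $k$ positions of the pointers. The map $\gamma$ sends each of its $k!$ signed monomials to $\sigma/k!$, so $\gamma(d_\sigma)=\sigma$. Summing over the simplices of $z$ gives $i_1\wedge\gamma(\deg_z)=i_1\wedge z$. Since $\partial z=0$, we get $\Lambda(\deg_z)=z$.

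For claim 2, we first record an identity. Let $b\in S\setminus E$, and let $w[j\to u]$ denote $w$ with the factor $w_j$ replaced by $u$. By the definition of $\gamma$,

$$\gamma(\mu\,y_{b,j})=\frac{\kappa}{|E|+1}\,w[j\to n_jw_j+b].$$

Now $\mathbf 1[x_b=i_1]=1-\sum_jy_{b,j}$, $\sum_jn_j=|E|$, and $\partial w_j=1$. Therefore

$$\gamma\big(\mu\,\mathbf 1[x_b=i_1]\big)=\frac{\kappa}{|E|+1}\Big(w-\sum_jw[j\to b]\Big)=\frac{\kappa}{|E|+1}\,\partial(b\wedge w).\qquad\mathbf{[13]}$$

Let $f$ be a covering indicator. If no $c_a$ equals $i_1$, then $f$ is a monomial, $i_1\in C$, and every $w_j$ is supported on $C$. So $i_1\wedge\gamma(f)$ is a chain on $C$, and $\Lambda(f)$ is its boundary.

If $c_b=i_1$ for some $b$, expand all the other factors of the form $\mathbf 1[x_a=i_1]$. This writes $f$ as a combination of terms $\mu\,\mathbf 1[x_b=i_1]$. Each $\mu$ retains the factors of $f$ with $c_a\neq i_1$, so again every $w_j$ is supported on $C$. By Eq. **13**, $\gamma(f)$ is the boundary of a chain on $C$. In particular it is a cycle, so $\Lambda(f)=\gamma(f)$. This proves claim 2 and the theorem. □

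---

1. Lauritzen, S. (1996) *Graphical Models* (Clarendon, Oxford).
2. Mumford, D. (1996) in *ICIAM 95*, eds. Kirchgässner, K., Mahrenholtz, O. & Mennicken, R. (Akademie Verlag, Berlin), pp. 233–256.
3. Fridman, A. (2003) *Proc. Natl. Acad. Sci. USA* **100,** 8092–8096.
4. Baddeley, A. & Møller, J. (1989) *Int. Stat. Rev.* **57,** 89–121.
5. Edera, A., Bromberg, F. & Schlüter, F. (2013) arXiv:1306.2295.
6. Geiger, D., Meek, C. & Sturmfels, B. (2006) *Ann. Stat.* **34,** 1463–1492.
7. Chandgotia, N. (2014) arXiv:1406.1849.
8. Kahle, T. & Sullivant, S. (2024) arXiv:2411.03139.
9. Chandgotia, N. & Meyerovitch, T. (2013) arXiv:1305.0808.
10. Bennequin, D., Peltre, O., Sergeant-Perthuis, G. & Vigneaux, J. P. (2020) arXiv:2009.12646.
11. Hochster, M. (1977) in *Ring Theory II* (Dekker, New York), pp. 171–223.
12. Hall, P. (1935) *J. London Math. Soc.* **10,** 26–30.
13. Kahle, M. (2009) *Discrete Math.* **309,** 1658–1671, Section 5.
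14. Dowker, C. H. (1952) *Ann. Math.* **56,** 84–95.
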